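# A Finite Basis Theorem for Impossibility Results, and Its Limits: Ranking Sets of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Impossibility theorems about extending preferences from objects to sets can be found by computer, but a search inspects only finitely many axioms on small domains. We ask when such a search can be complete for an infinite space of axioms. Call an axiom *plain of width $k$* if it quantifies universally over at most $k$ sets and objects, and then existentially over any number of the objects involved, these witnesses being related to one another only by the given linear order. The twenty axioms studied by Geist and Endriss are plain of width four. We prove that, for each $k$, every set of plain axioms of width $k$ either entails one of finitely many inconsistent sets or is satisfied by one of finitely many neutral rules. A single domain size therefore decides all such sets, although it cannot be computed from $k$. For hereditary restrictions of the independence axiom in the Kannai-Peleg Theorem we give the explicit answer: four classical rules and six objects suffice. One further quantifier alternation destroys these properties. It is undecidable whether independence, restricted by a $\forall\exists$ condition on the relative positions of objects, is compatible with dominance for weak orders.

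## 1. Introduction

The theory of *ranking sets of objects* studies how preferences over single objects should be carried over to nonempty sets of them (Barberà, Bossert, & Pattanaik, 2004). The problem arises for an agent who knows the possible outcomes of her actions but not their probabilities. It also arises for a voter who has to compare two sets of tied winners (Gärdenfors, 1976).

The field was shaped by an impossibility theorem. *Dominance* requires that a new best object improves a set and a new worst object harms it. *Independence* requires that adding one new object to two sets never reverses a strict preference. Kannai and Peleg (1984) proved that no weak order satisfies both once there are six objects. A standard response has been to demand independence only in certain situations, for example when the sets are disjoint or the new object is the worst one (e.g., Pattanaik & Peleg, 1984). There are infinitely many such restrictions, and they have been examined one at a time.

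Building on work of Tang and Lin (2009), Geist and Endriss (2011) automated this examination. Their Preservation Theorem lifts impossibilities from small domains to all larger ones, and their search through 20 axioms on up to eight objects produced 84 impossibility theorems. As they point out, further impossibilities might appear only on larger domains. Moreover, every new variant of an axiom calls for a new search. This raises the question of whether the programme can ever be finished. Is the supply of impossibility theorems finite, and does a fruitless search on a large enough domain ever prove a *possibility* theorem?

Our first result, the *Finite Basis Theorem*, answers both questions positively for the plain axioms of any fixed width. This class is infinite and, from width four on, contains all 20 axioms. Its inconsistent subsets are accounted for by finitely many impossibility theorems, and its consistent subsets by finitely many neutral rules. One domain size separates the two cases. The theorem is an existence result: it does not supply this size, and we show that no computable function of the width bounds it.

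Second, we solve the central special case explicitly. Suppose independence is restricted by any *hereditary* condition, i.e., one that survives the deletion of objects. Then it is compatible with dominance for weak orders if and only if it is satisfied by the leximin, leximax, min-max or max-min rule. Otherwise the impossibility appears on six objects.

Third, we show that the method cannot be complete much beyond this. Hereditary conditions are those definable by universal formulas. For conditions defined by $\forall\exists$ formulas, compatibility with dominance for weak orders is undecidable. Thus no algorithm recognises the valid strengthenings of the Kannai-Peleg Theorem, even among those to which the Preservation Theorem applies.

The closest earlier work, besides that of Geist and Endriss, restricts the family of sets to be ranked. Maly, Truszczyński, and Woltran (2019) study when this avoids the classical impossibilities, and Maly (2022) determines the complexity of the question for a given finite family. We rank all sets, vary the axioms, and quantify over all domain sizes. Our tools are classical: the homogenisation argument of Ramsey (1930), the lemma of Higman (1952), and the arithmetical programs of Conway (1987). Deriving nonconstructive decidability from a well-quasi-order is familiar from graph minor theory (Fellows & Langston, 1988).

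Section 2 fixes the framework. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes.

## 2. Ranking Sets of Objects

### 2.1 Formal Framework

Let $X$ be a linearly ordered set of objects, larger objects being better. A *ranking* on $X$ is a binary relation $\succeq$ on the nonempty finite subsets of $X$, with strict part $\succ$ and symmetric part $\sim$. It is a *weak order* if it is reflexive, complete and transitive. We write $A+x$ for $A\cup\{x\}$ and $[n]$ for $\{1,\dots,n\}$.

Axioms are written in the two-sorted language MSLSP of Geist and Endriss (2011), with all symbols given their intended meaning. Variables range over objects or over nonempty finite sets. Set terms are built by union, singleton formation and replacement $(A\setminus\{x\})\cup\{y\}$. Atomic formulas express equality, the order on objects, the ranking, membership, inclusion, disjointness, even cardinality and equal cardinality.

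The *support* $U$ of an assignment to variables $v_1,\dots,v_l$ consists of the objects assigned and the members of the sets assigned. An axiom is *local* if it has the form $\forall v_1\cdots\forall v_l\,\chi$, where $l\ge1$ and every quantifier in $\chi$ ranges over objects in $U$. The truth of $\chi$ depends only on the restriction of the ranking to subsets of $U$. Hence a ranking satisfies a local axiom if and only if all its restrictions to finite domains do. Local axioms are, up to equivalence, among the existentially set-guarded sentences covered by the Preservation Theorem.

A set of local axioms is *consistent* if it is satisfied by some ranking on $[n]$ for every $n$. Otherwise, the least $n$ for which this fails is its *critical size*, and it fails for all larger $n$ too.

### 2.2 The Kannai-Peleg Theorem and Restricted Independence

Dominance, also called the Gärdenfors principle, and independence are the following axioms:

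$$
\begin{array}{ll}
(\mathtt{GF}) & x>\max A\Rightarrow A+x\succ A,\quad\text{and}\quad x<\min A\Rightarrow A\succ A+x;\\[2pt]
(\mathtt{IND}) & A\succ B\Rightarrow A+x\succeq B+x\quad\text{whenever }x\notin A\cup B.
\end{array}
$$

**Theorem 1** (Kannai and Peleg, 1984). *On a domain of at least six objects, no weak order satisfies* (GF) *and* (IND).

The *pattern* of a triple $(A,B,x)$ with $x\notin A\cup B$ is the word obtained by reading its support from worst to best. We write $\mathtt a$ for a member of $A\setminus B$, $\mathtt b$ for a member of $B\setminus A$, $\mathtt c$ for a common member, and $\mathtt x$ for $x$. For example, $(\{3\},\{2,4\},1)$ has pattern $\mathtt{xbab}$. For a set $L$ of patterns, $(\mathtt{IND}_L)$ is independence restricted to triples whose pattern lies in $L$. A triple is a *violation* if $A\succ B$ but not $A+x\succeq B+x$.

A *side condition* is a first-order formula about $A,B,x$ that uses only order, equality of objects and membership, and whose quantifiers range over the support. It defines a set $L$ of patterns, and $(\mathtt{IND}_L)$ is then a local axiom.

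### 2.3 Neutral Rules

A ranking on $X$ is *neutral* if $A\succeq B\Leftrightarrow h(A)\succeq h(B)$ for every strictly increasing map $h:A\cup B\to X$. A *rule* is a neutral ranking on $\mathbb Q$. It induces a ranking on every finite linear order. The following lemma is Ramsey's (1930) argument for universal sentences, applied to our setting.

**Lemma 1.** *A set $\Gamma$ of local axioms is consistent if and only if some rule satisfies it.*

*Proof.* A rule satisfying $\Gamma$ can be restricted to every $[n]$. Conversely, let $\Gamma$ be consistent and fix $n$. Take a ranking satisfying $\Gamma$ on a very large finite domain. Colour each $n$-element subset by the ranking induced on it, transported to $[n]$. By Ramsey's Theorem there is a set $H$ of $2n$ objects whose $n$-element subsets all have the same colour.

The ranking is neutral on the lower half of $H$. Indeed, two subsets of the lower half of equal size can be completed to $n$-element sets by objects from the upper half. They are then initial segments of sets of the same colour, so they carry the same ranking.

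Thus every $[n]$ has a neutral ranking satisfying $\Gamma$. These rankings form a finitely branching tree under restriction. König's Lemma gives a neutral ranking on the positive integers satisfying $\Gamma$, and neutrality lets us transport it to $\mathbb Q$. □

## 3. Reduction of Impossibilities to a Finite List

We first define the class of axioms concerned and translate its members into sets of forbidden words. The main theorem then follows from the combinatorics of words.

### 3.1 Plain Axioms

**Definition 1.** An axiom is *plain of width $k$* if it has the form
$$\forall v_1\cdots\forall v_l\ \exists y_1\in U\cdots\exists y_m\in U\ \psi,$$
where $1\le l\le k$, the formula $\psi$ is quantifier-free, and every atom containing two different *witnesses* $y_i,y_j$ is of the form $y_i\ge y_j$ or $y_i=y_j$.

The number $m$ is unrestricted. Atoms containing at most one witness are arbitrary and may involve $\succeq$.

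**Example 1.** The first half of (GF) is plain of width two:
$$\forall A\,\forall x\,\exists y\in U\ [(y\in A\wedge y\ge x)\vee A+x\succ A].$$
All 20 axioms of Geist and Endriss (2011, Appendix A) can be written as plain axioms of width four. Each has at most four outer variables, and any inner quantifier occurs in a premise saying that an outer object lies above or below all members of a set.

**Example 2.** Independence restricted to $|A|<m$ is plain of width three for every $m$, since $m$ witnesses can express $|A|\geq m$. More generally, any plain axiom stays plain of the same width when we exempt the situations that contain one of finitely many given order configurations.

A *subword* of a word is a nonempty subsequence, not necessarily contiguous. A set of words is *closed* if it contains all subwords of its members.

**Lemma 2.** *Fix $k$. There are a set $W$ of words over a finite alphabet, and a* description *in $W$ for each ranking and each assignment to at most $k$ variables, with the following properties.*

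1. *The length of a description is the size of the support, and $W$ is closed.*
2. *For every set $\Gamma$ of plain axioms of width $k$ there is a closed set $F(\Gamma)\subseteq W$ such that a ranking satisfies $\Gamma$ if and only if none of its descriptions lies in $F(\Gamma)$.*
3. *For every $w\in W$ there is a plain axiom $\delta_w$ of width $k$ saying that no description is a subword of $w$.*

*Proof.* Fix $l\le k$ and the sorts of $v_1,\dots,v_l$, and let $y$ be a further object variable. Identify objects with singletons. Every set term in these variables denotes a Boolean combination of them. So, up to equivalence in all rankings, there are only finitely many atoms in these variables.

A *letter* assigns truth values to these atoms. We use disjoint alphabets for the finitely many choices of $l$ and of the sorts, and let $W$ consist of the nonempty words over any one of them. An assignment with support $u_1<\dots<u_n$ is described by the word whose $i$th letter records the atoms true for $y=u_i$. This gives (1).

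For (2), consider a plain axiom. Adding a dummy witness if necessary, assume $m\ge1$. Given a word over the appropriate alphabet and $m$ positions in it, not necessarily distinct, we can evaluate $\psi$. An atom with one witness is read off the letter at its position. An atom with no witness is read off the letter at the position of $y_1$. An atom with two witnesses is decided by comparing positions.

Say that the axiom *forbids* the word if no choice of positions makes $\psi$ true. An assignment falsifies the axiom exactly when its description is forbidden, and subwords of forbidden words are forbidden. Let $F(\Gamma)$ consist of the words forbidden by some member of $\Gamma$.

For (3), a word fails to be a subword of $w$ if and only if it contains a word of length at most $|w|+1$ that is not a subword of $w$. There are finitely many such words. Containing a given one is expressed by witnesses that are ordered correctly and carry the right letters. Let $\delta_w$ assert the disjunction of these statements for all assignments of the sorts belonging to $w$. □

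### 3.2 Finite Basis Theorem and Uniform Domain Size

A quasi-order is a *well-quasi-order* if each of its subsets has finitely many members such that every member lies above one of them. Higman's Lemma (1952) states that finite sequences over a well-quasi-order are well-quasi-ordered, where one sequence lies below another if it lies termwise below a subsequence of it. Apply this first to a finite alphabet and then to the words over it. We obtain:

> (H) Every family $\mathcal S$ of finite subsets of $W$ has finitely many members $S_1,\dots,S_d$ with the following property. For each $S\in\mathcal S$ there is an $i$ such that every word in $S_i$ is a subword of a word in $S$.

We say that $\Gamma$ *entails* $\Delta$ if every ranking satisfying $\Gamma$ satisfies $\Delta$. This includes rankings on small domains, so it is a substantive relation even between inconsistent sets.

**Theorem 2** (Finite Basis Theorem). *For every $k$ there are finite inconsistent sets $\Delta_1,\dots,\Delta_d$ of plain axioms of width $k$, and rules $R_1,\dots,R_e$, such that for every set $\Gamma$ of plain axioms of width $k$, finite or infinite, exactly one of the following holds:*

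1. *$\Gamma$ entails one of $\Delta_1,\dots,\Delta_d$;*
2. *one of $R_1,\dots,R_e$ satisfies $\Gamma$.*

*Proof.* Call $F\subseteq W$ *unavoidable* if, for some $n$, every ranking on $[n]$ has a description in $F$. By Lemma 2, $\Gamma$ is inconsistent if and only if $F(\Gamma)$ is unavoidable.

Apply (H) to the family of finite, closed, unavoidable sets, obtaining $S_1,\dots,S_d$. We claim that
$$\text{a closed set }F\text{ is unavoidable}\iff S_i\subseteq F\text{ for some }i.\tag{1}$$
The direction from right to left is immediate. Suppose $F$ is unavoidable on $[n]$. Descriptions on $[n]$ have length at most $n$, so the words of $F$ of length at most $n$ form a finite, closed, unavoidable set $S$. By (H), some $S_i$ consists of subwords of members of $S$. Since $F$ is closed, $S_i\subseteq F$. This proves (1).

Let $\Delta_i=\{\delta_w:w\in S_i\}$. As $S_i$ is closed, a ranking satisfies $\Delta_i$ exactly when it has no description in $S_i$. Hence $\Delta_i$ is inconsistent. If $\Gamma$ is inconsistent, then $S_i\subseteq F(\Gamma)$ for some $i$ by (1), and so $\Gamma$ entails $\Delta_i$.

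To obtain the rules, consider the finitely many tuples $\sigma=(w_1,\dots,w_d)\in S_1\times\dots\times S_d$. Let $F_\sigma$ consist of the words in $W$ that have none of $w_1,\dots,w_d$ as a subword. This set is closed and includes no $S_i$, so by (1) it is not unavoidable. Thus $\{\delta_w:w\in F_\sigma\}$ is consistent. Lemma 1 provides a rule $R_\sigma$ with no description in $F_\sigma$.

Now let $\Gamma$ be consistent. By (1) we can choose $w_i\in S_i\setminus F(\Gamma)$ for every $i$. Since $F(\Gamma)$ is closed, none of its words contains any $w_i$. So $F(\Gamma)\subseteq F_\sigma$ for this tuple $\sigma$, and $R_\sigma$ satisfies $\Gamma$.

Finally, the first alternative makes $\Gamma$ inconsistent and the second makes it consistent, so they exclude each other. □

**Corollary 1** (Uniform Domain Size). *For every $k$ there is a least number $N(k)$ such that every set of plain axioms of width $k$ that is satisfiable on $N(k)$ objects is satisfiable on all finite domains. For each fixed $k$, consistency of finite sets of such axioms is decidable.*

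*Proof.* The largest critical size of $\Delta_1,\dots,\Delta_d$ has the stated property. Satisfiability on a domain of fixed size is a finite problem. □

The Preservation Theorem says that a negative answer on one domain holds on all larger domains. Corollary 1 adds that, on $N(k)$ objects, a positive answer does too.

*Remark.* The restriction on atoms with two witnesses cannot be dropped. Consider the width-four axiom saying that $A\succeq\{u,v\}$ fails whenever $u<z<v$ all belong to $A$. Add an axiom saying that any $u\le v$ in $A$ are joined by witnesses $u=y_1\le\dots\le y_m=v$ in $A$, with $A\succeq\{y_i,y_{i+1}\}$ whenever $y_i<y_{i+1}$. Together they force $|A|\le m$. On $m$ objects they are satisfied by letting $A\succeq B$ exactly when $B$ is a pair of neighbours in $A$. Their critical size is therefore $m+1$, which is unbounded.

## 4. An Explicit Basis for the Kannai-Peleg Theorem

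A set $L$ of patterns is *hereditary* if every pattern that is a subword of a member of $L$ belongs to $L$. Universal side conditions define hereditary sets. Conversely, by Higman's Lemma, a hereditary set is obtained by excluding finitely many subwords, and so it has a universal definition. In particular $(\mathtt{IND}_L)$ is then plain of width three. Examples are top, bottom and disjoint independence, upper bounds on $|A|$, $|B|$ or $|A\cap B|$, and all unions and intersections of these restrictions.

We need four familiar rules (Pattanaik & Peleg, 1984; Bossert, Pattanaik, & Xu, 2000; Arlegi, 2003). Each is a weak order satisfying (GF).

- *Leximin* lists both sets from worst to best and prefers the set with the better object at the first difference. A proper extension of a list is better than the list.
- *Leximax* does the same with lists from best to worst. A proper extension of a list is worse than the list.
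- *Min-max* compares minima and breaks ties by maxima.
- *Max-min* compares maxima and breaks ties by minima.

To each rule we attach a set of *obstructions*:

| Rule | Obstructions |
|---|---|
| leximin | $\mathtt{cax}$ |
| leximax | $\mathtt{xbc}$ |
| min-max | $\mathtt{xbab}$, $\mathtt{xbcb}$ |
| max-min | $\mathtt{abax}$, $\mathtt{acax}$ |

Reversing both the order on objects and the ranking preserves (GF). This *duality* reverses patterns and exchanges $\mathtt a$ with $\mathtt b$. It swaps the first two rows of the table, and also the last two.

**Theorem 3** (Four Rules Theorem). *For a hereditary set $L$ of patterns, the following are equivalent:*

1. *every finite domain has a weak order satisfying* (GF) *and $(\mathtt{IND}_L)$;*
2. *a domain of six objects has such a weak order;*
3. *$L$ is disjoint from one of the four sets of obstructions;*
4. *leximin, leximax, min-max or max-min satisfies $(\mathtt{IND}_L)$.*

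*Proof.* Clearly (4) implies (1), and (1) implies (2).

*(3) implies (4).* As $L$ is hereditary, it suffices to show that the pattern of every violation under a rule contains one of its obstructions. By duality we need only treat two rules.

Let $A\succ B$ under leximin. Suppose first that the lists first differ at objects $\alpha\in A$ and $\beta\in B$, so that $\alpha>\beta$. After adding $x$, the lists still agree below $\beta$. The second continues with $\beta$ and the first with a better object, so $A+x\succ B+x$. Suppose instead that $B$ is a proper initial segment of $A$, and let $\alpha=\min(A\setminus B)$. If $x<\alpha$, then $B+x$ is a proper initial segment of $A+x$, and again $A+x\succ B+x$. If $x>\alpha$, the pattern contains $\mathtt{cax}$.

Let $(A,B,x)$ be a violation under min-max. If the minima were equal, we would have $\max A>\max B$ and hence $A+x\succeq B+x$. So $\min A>\min B$. A reversal then requires $x<\min B$ and $\max B>\max A$. The objects $x$, $\min B$, $\min A$, $\max B$ spell $\mathtt{xbab}$ or $\mathtt{xbcb}$.

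*(2) implies (3).* We refine the argument of Kannai and Peleg. Suppose $L$ meets all four sets, and let $\succeq$ be a weak order on $[6]$ satisfying the axioms. For $u<v<w$, apply $\mathtt{cax}$ to $\{u,v\}\succ\{u\}$ and $\mathtt{xbc}$ to $\{w\}\succ\{v,w\}$. This gives
$$\{u,v,w\}\sim\{u,w\}.\tag{2}$$
Assume $\{4\}\succ\{2,5\}$. If $\mathtt{xbab}\in L$, then
$$\{1,4\}\succeq\{1,2,5\}\sim\{1,5\}\sim\{1,4,5\}\succ\{1,4\}.$$
Otherwise $\mathtt{xbcb}\in L$. By (2) we have $\{4\}\succ\{2,4,5\}$, and so
$$\{1,4\}\succeq\{1,2,4,5\}\succ\{1,2,4\}\sim\{1,4\}.$$
Both are contradictions, so $\{2,5\}\succeq\{4\}$. Our assumption on $L$ is self-dual, so also $\{3\}\succeq\{2,5\}$. Hence $\{3\}\succeq\{4\}$, whereas (GF) gives $\{4\}\succ\{3,4\}\succ\{3\}$. □

Thus there are exactly four maximal hereditary sets compatible with dominance for weak orders, one for each rule. There are also exactly four minimal incompatible ones, each generated by choosing one obstruction from every row. The number six is optimal, because (GF) and full independence are satisfied by a weak order on five objects (Geist & Endriss, 2011, Impossibility No. 57).

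## 5. Undecidability of Restricted Independence

We now allow side conditions of the form $\forall\bar y\,\exists\bar z\,\theta$, with $\theta$ quantifier-free. The axiom $(\mathtt{IND}_L)$ still has three outer variables. It differs from a plain axiom only in having one more block of quantifiers.

**Theorem 4.** *There is no algorithm that, given a $\forall\exists$ side condition defining a set $L$, decides whether every finite domain has a weak order satisfying* (GF) *and $(\mathtt{IND}_L)$.*

We show that a neutral weak order satisfying dominance determines a path in the plane. Instances of independence can then force this path to follow a computation.

### 5.1 Pivots and Paths

That order-invariant evaluations select order statistics is a familiar idea in measurement theory (see, e.g., Marichal, 2002). The median-based rankings of Nitzan and Pattanaik (1984) are an instance in our field. We need the following version. Call a rule *admissible* if it is a weak order satisfying (GF).

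**Lemma 3.** *For every admissible rule there is a function $p$, with $p(1)=1$ and $p(\ell+1)-p(\ell)\in\{0,1\}$, such that*
$$\operatorname{piv}(A)>\operatorname{piv}(B)\ \Rightarrow\ A\succ B,\tag{3}$$
*where $\operatorname{piv}(A)$ is the $p(|A|)$th worst member of $A$. Conversely, every such function $p$ yields an admissible rule: compare pivots, and break ties in favour of the larger value of $\tau(|A|)=|A|+1-2p(|A|)$.*

*Proof.* By (GF), singletons are strictly ranked like their members, and $\{\max A\}\succeq A\succeq\{\min A\}$. So $D_A=\{y\in\mathbb Q:A\succeq\{y\}\}$ is closed downwards, contains $\min A$, and contains nothing above $\max A$. By neutrality, each open interval into which $A$ cuts $\mathbb Q$ lies inside or outside $D_A$. Hence $\sup D_A$ is a member of $A$, which we call $\operatorname{piv}(A)$. By neutrality its rank in $A$ depends only on $|A|$.

If $\operatorname{piv}(A)>y>\operatorname{piv}(B)$, then $A\succeq\{y\}\succ B$, which proves (3). By (GF) and (3), adding a best object cannot lower the pivot, so $p(\ell+1)\ge p(\ell)$. Adding a worst object cannot raise it, so $p(\ell+1)\le p(\ell)+1$.

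For the converse, only (GF) needs checking. If $p(\ell+1)=p(\ell)$, a new worst object lowers the pivot, while a new best object keeps it and raises $\tau$. If $p(\ell+1)=p(\ell)+1$, a new best object raises the pivot, while a new worst object keeps it and lowers $\tau$. □

The *path* of the rule is the sequence of points $(p(\ell)-1,\ \ell-p(\ell))$ for $\ell\ge1$. The coordinates count the objects below and above the pivot. The *level* of a point $(i,j)$ is $i+j+1$. The path starts at $(0,0)$. From each point $(i,j)$ it visits, it either *climbs* to $(i+1,j)$ or *waits*, moving to $(i,j+1)$. Adding a best object to a set of size $\ell$ leaves the pivot unchanged if the path waits at level $\ell$. If the path climbs, the pivot moves to the next member.

**Lemma 4.** *Fix an admissible rule. Let $A$ and $B$ be disjoint, with $x$ above both. Let $\alpha,\beta,\alpha^+,\beta^+$ be the pivots of $A$, $B$, $A+x$, $B+x$.*

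1. *If $\beta<\alpha$ and $\alpha^+<\beta^+$, then $(A,B,x)$ is a violation.*
2. *If $(A,B,x)$ is a violation, then $\beta<\alpha\le\alpha^+\le\beta^+$. In particular, the path climbs at level $|B|$.*

*Proof.* Both parts follow from (3), using $\alpha\ne\beta$ and $\alpha\le\alpha^+$ for the second. □

### 5.2 Representing Programs by Patterns

A *FRACTRAN program* is a finite nonempty list of positive fractions in lowest terms. A step multiplies the current positive integer by the first fraction that yields an integer. The run halts if there is none. Conway (1987) showed that these programs simulate arbitrary computations, so it is undecidable whether a given program halts on a given integer.

Fix a program and its run $z_1,z_2,\dots$ on a given integer $z_1$. Let $D$ be the product of the denominators and put $M=4D$. Let $K\geq2$ be an integer coprime to $D$, to be chosen below. Every even number $j\ge4$ is uniquely of the form $\rho+qM$, with $q\ge0$ and *residue* $\rho\in\{4,6,\dots,M+2\}$. For each residue we define two multipliers:

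- If the program can take a step from $\rho/2$, let $f_\rho=g_\rho$ be $K$ times the fraction it uses.
- Otherwise call $\rho$ *halting*, and put $f_\rho=K$ and $g_\rho=K+1$.

The products of $f_\rho$ and $g_\rho$ with $\rho$ and with $M$ are integers. Let $\lambda$ and $\Lambda$ be the smallest and largest multipliers. Both grow linearly with $K$, so we can choose $K$ effectively such that
$$\lambda\ge2\quad\text{and}\quad 2\Lambda\le\lambda^2.\tag{4}$$

Put $n_t=2K^tz_t$, an even number at least $4$. The fraction used on an integer depends only on its class modulo $D$ and is unaffected by factors of $K$. So the run halts at time $t$ if and only if the residue $\rho$ of $n_t$ is halting. Otherwise $n_{t+1}=f_\rho n_t$.

We want the path to climb at the points $(t,n_t)$. Let $L$ be the union of the following sets of patterns. The finite set $\mathit{Start}$ consists of
$$\mathtt{aacax},\quad\mathtt{acacx},\quad\mathtt{xbcc},\quad\mathtt{baaaax},\quad\mathtt{cax},\quad\mathtt{xbcb},$$
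$$\mathtt{bba}\,\mathtt b^{j}\,\mathtt x\quad(1\le j<n_1),\qquad\mathtt{abab}\,\mathtt a^{n_1}\,\mathtt x.$$
For each residue $\rho$, writing $f=f_\rho$ and $g=g_\rho$, we include two families with parameters $i\ge1$ and $q\ge0$:
$$
\begin{array}{ll}
\mathit{Late}_\rho: & (\mathtt{ba})^i\,\mathtt a\cdot\mathtt{ba}\cdot\mathtt b\,\mathtt a^{f\rho}\,\mathtt b^{\rho-1}\cdot(\mathtt a^{fM}\mathtt b^M)^q\cdot\mathtt x,\\[4pt]
\mathit{Early}_\rho: & (\mathtt{ba})^i\,\mathtt{aa}\cdot\mathtt{ba}\cdot\mathtt a^{m_0}\mathtt b^{\rho}\cdot\mathtt a^{m_1}\mathtt b^M\cdots\mathtt a^{m_q}\mathtt b^M\cdot\mathtt x.
\end{array}
$$
In the second family the exponents range over $\rho\le m_0<g\rho$ and $M\le m_1,\dots,m_q\le gM$.

**Lemma 5.** *A $\forall\exists$ side condition defining $L$ can be computed from the program and $z_1$.*

*Proof.* Up to equivalence, $\forall\exists$ formulas are closed under finite conjunctions and disjunctions. A single pattern $w$ is defined by saying that $w$ occurs as a subword, which is existential, and that the support has at most $|w|$ objects, which is universal. This handles $\mathit{Start}$.

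For the families, split words into maximal runs of equal letters. The sequences of runs are
$$
\begin{array}{l}
\mathtt b,\ (\mathtt a,\mathtt b)^{i-1},\ \mathtt a^2,\ \mathtt b,\ \mathtt a,\ \mathtt b,\ \mathtt a^{f\rho},\ \mathtt b^{\rho-1},\ (\mathtt a^{fM},\mathtt b^M)^q,\ \mathtt x\qquad\text{and}\\[3pt]
\mathtt b,\ (\mathtt a,\mathtt b)^{i-1},\ \mathtt a^3,\ \mathtt b,\ \mathtt a^{m_0+1},\ \mathtt b^{\rho},\ \mathtt a^{m_1},\ \mathtt b^M,\ \dots,\ \mathtt a^{m_q},\ \mathtt b^M,\ \mathtt x.
\end{array}
$$
Since $\rho,M\ge4$, the run $\mathtt a^2$ (respectively $\mathtt a^3$) occurs exactly once and marks the end of the initial loop. A run of several $\mathtt b$'s is always followed by one of the final blocks or by $\mathtt x$. Consequently, within one family, the runs allowed next are determined by the preceding four runs, or by all preceding runs if there are fewer. Nothing may follow $\mathtt x$, and run lengths are bounded.

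Each family is therefore defined by prohibiting finitely many prefixes and contiguous factors, which we can list. The occurrence of a given prefix or factor is an $\exists\forall$ statement, so its absence is a $\forall\exists$ statement. □

Consider a triple with a pattern in one of the two families. Put $j=\rho+qM$ and $s=i+1$. List $A$ as $\alpha_1<\alpha_2<\cdots$ and $B$ as $\beta_1<\beta_2<\cdots$. Let *gap $h$* be the open interval between $\beta_h$ and the next member of $B+x$. We record three properties.

- **(P1)** $|B|$ is the level of $(i,j)$. In $\mathit{Late}_\rho$, $|A|$ is the level of $(i+1,fj)$. In $\mathit{Early}_\rho$, it is the level of $(i+2,j')$, where $j'=m_0+\dots+m_q$ ranges over all integers with $j\le j'<gj$. In both families, $|B|<|A|\le i+2+gj\le\Lambda|B|$.
- **(P2)** In $\mathit{Late}_\rho$, $\alpha_{s+1}$ lies in gap $s$ and $\alpha_{s+2}$ in gap $s+1$. In $\mathit{Early}_\rho$, $\alpha_{s+1}$ lies in gap $s-1$, while $\alpha_{s+2}$ and $\alpha_{s+3}$ lie in gap $s$.
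- **(P3)** Let $\alpha_r$ lie in gap $h$. If $h\le s-2$, then $r=h$. If $h\ge s+2$, then $r\ge h+3$.

The first two properties and the first half of (P3) follow by counting letters. For the second half, such an $\alpha_r$ belongs to one of the $q$ final blocks. Before these blocks, the $\mathtt a$'s outnumber the $\mathtt b$'s by at least two. Each block lists its $\mathtt a$'s first and has at least as many $\mathtt a$'s as $\mathtt b$'s.

### 5.3 Correctness of the Representation

**Lemma 6.** *If the run halts, no admissible rule satisfies $(\mathtt{IND}_L)$.*

*Proof.* Suppose an admissible rule satisfies $(\mathtt{IND}_L)$. We first show that its path climbs at $(1,n_1)$.

*Step 1: $p(4)\ne4$.* Otherwise $\{1,2,3,4\}\succ\{3\}$. Then (GF) and $\mathtt{aacax}$ give $\{2,3,4,5\}\succ\{1,2,3,4,5\}\succeq\{3,5\}$. Apply $\mathtt{acacx}$ to $\{2,3,4,5\}\succ\{3,5\}$, and $\mathtt{xbcc}$ to $\{5,6\}\succ\{4,5,6\}$. We get
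$$\{2,3,4,5,6\}\succeq\{3,5,6\}\succeq\{3,4,5,6\},$$
contradicting (GF).

*Step 2: $p(2)=1$.* Applying $\mathtt{baaaax}$ to $\{2,3,4,5\}\succ\{1\}$ gives $\{2,3,4,5,6\}\succeq\{1,6\}$. If $p(2)=2$, then (3) forces $p(5)=5$. Hence $p(4)=4$, contrary to Step 1.

*Step 3: $p(3)=2$.* Otherwise $p(3)=1$, so $\{2\}\succ\{1,2,3\}$. Then $\mathtt{xbcb}$, (GF) and $\mathtt{cax}$ give the contradiction
$$\{0,2\}\succeq\{0,1,2,3\}\succ\{0,1,2\}\succeq\{0,2\}.$$

*Step 4.* The path therefore waits at level 1, climbs at level 2, and reaches $(1,1)$. If it climbed at $(1,j)$ with $1\le j<n_1$, a triple with pattern $\mathtt{bba}\,\mathtt b^j\mathtt x$ would be a violation by Lemma 4(1). So it reaches $(1,n_1)$. If it waited there, a triple with pattern $\mathtt{abab}\,\mathtt a^{n_1}\mathtt x$ would be a violation for the same reason. So it climbs at $(1,n_1)$.

Now suppose that the path climbs at $(i,j)$, where $i\ge1$ and $j=\rho+qM$. In the triples with these parameters, $\beta=\beta_s$ and $\beta^+=\beta_{s+1}$. We apply (P1), (P2) and Lemma 4(1) twice.

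The path cannot visit $(i+2,j')$ with $j\le j'<g_\rho j$. If it did, the corresponding triple in $\mathit{Early}_\rho$ would have $\alpha=\alpha_{s+2}$ and $\alpha^+\in\{\alpha_{s+2},\alpha_{s+3}\}$. Both lie in gap $s$, giving a violation. So the path waits at $(i+1,j')$ for all these $j'$.

The path cannot wait at $(i+1,f_\rho j)$. If it did, the triple in $\mathit{Late}_\rho$ would have $\alpha=\alpha^+=\alpha_{s+1}$ in gap $s$, again a violation.

If $\rho$ is not halting, then $f_\rho=g_\rho$, and the path climbs at $(i+1,f_\rho j)$. If $\rho$ is halting, then $f_\rho<g_\rho$, and the two conclusions contradict each other. By induction the path climbs at every $(t,n_t)$ up to the halting time, at which we obtain a contradiction. □

**Lemma 7.** *If the run does not halt, some admissible rule satisfies $(\mathtt{IND}_L)$.*

*Proof.* Take the path that climbs exactly at $(0,1)$ and at the points $(t,n_t)$ for $t\ge1$. Use the rule that Lemma 3 associates with it. Thus $p(1)=p(2)=1$, $p(\ell)=2$ for $3\le\ell\le n_1+2$, and $p(n_1+3)=3$. Also $\tau(1)=\tau(3)=0$ and $\tau(2)=\tau(4)=1$.

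We first check $\mathit{Start}$. For $\mathtt{aacax}$, the pivot of $A$ is below that of $B$. For $\mathtt{acacx}$ and $\mathtt{xbcb}$, the two sets have the same pivot and the same value of $\tau$. So in these three cases $A\succ B$ fails. For every other pattern in $\mathit{Start}$, the values of $p$ just listed give $\operatorname{piv}(A+x)>\operatorname{piv}(B+x)$.

Suppose now that a triple with a pattern in $\mathit{Late}_\rho$ or $\mathit{Early}_\rho$ is a violation. By Lemma 4(2), the path climbs at level $|B|=i+j+1>2$. So $i+j=t+n_t$ for some $t\ge1$. Since $j$ and $n_t$ are even, $i$ and $t$ have the same parity.

By the same lemma, the pivot $\alpha_r$ of $A$ lies in gap $h=p(|B|)=t+1$. The difference $r-h=p(|A|)-p(|B|)$ counts the climbs at levels $\ell$ with $|B|\le\ell<|A|$. There is at least one. There are at most two, because (P1), (4) and $n_t\ge t+1$ give
$$|A|\le\Lambda(t+n_t+1)\le2\Lambda n_t\le\lambda^2n_t\le n_{t+2}.$$
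Hence $r-h\in\{1,2\}$, and (P3) gives $|h-s|\le1$. But $h-s=t-i$ is even. Therefore $h=s$ and $(i,j)=(t,n_t)$. In particular, $\rho$ is not halting, $n_{t+1}=f_\rho j=g_\rho j$, and $\beta^+=\beta_{s+1}$.

In $\mathit{Late}_\rho$, $|A|$ is the level of $(t+1,n_{t+1})$, where the path climbs. So $\alpha^+=\alpha_{s+2}>\beta^+$ by (P2), contradicting Lemma 4(2).

In $\mathit{Early}_\rho$, $|A|$ is at most the level of $(t+1,n_{t+1})$ by (P1), so $r=s+1$. By (P2) the pivot of $A$ lies in gap $s-1$, contradicting $h=s$. □

*Proof of Theorem 4.* By Lemma 5 we can compute a $\forall\exists$ side condition for $L$. The weak order axioms, (GF) and $(\mathtt{IND}_L)$ are local. By Lemmas 1, 6 and 7, they are inconsistent if and only if the run halts. □

**Corollary 2.** *Consider the axiom sets consisting of the weak order axioms,* (GF) *and $(\mathtt{IND}_L)$ for a $\forall\exists$ side condition. No computable function of the length of the side condition bounds the critical sizes of the inconsistent sets, and the consistent sets are not recursively enumerable.*

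*Proof.* Searching through all domain sizes enumerates the inconsistent sets. Either a computable bound or an enumeration of the consistent sets would therefore decide the problem in Theorem 4. □

*Remark.* The same programs show that no computable function bounds $N(k)$. Call $A$ *marked* if $A\succeq A$, and impose three requirements:

- Every set of size $n_1$ is marked.
- If a set of size $\rho+qM$ is marked and $\rho$ is not halting, then every set of size $f_\rho\rho+qf_\rho M$ is marked.
- No set of size $\rho+qM$ with $\rho$ halting is marked.

These are inconsistent exactly when the run halts. They can be written as finitely many purely universal axioms. For the second requirement, quantify over partitions of the two sets into $\rho$ and $f_\rho\rho$ single objects and, if $q\ge1$, into a further $M$ and $f_\rho M$ sets of one common cardinality. The others are similar. The resulting axioms are plain of computable width, so a computable bound on $N(k)$ would decide halting.

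## 6. Conclusion

We have asked when the search for impossibility theorems about ranking sets of objects can be completed, and have given three answers:

- For plain axioms of any fixed width, finitely many impossibility theorems and finitely many rules account for all combinations of axioms, and one domain size decides between them.
- For weak orders with dominance and a hereditary restriction of independence, the rules are leximin, leximax, min-max and max-min, and the size is six.
- With a $\forall\exists$ restriction of independence, the same problem is undecidable.

Several questions remain. First, we do not know the value of $N(4)$. Any explicit upper bound would give an explicit decision procedure for an infinite class containing all the axioms of Geist and Endriss. Second, it would be useful to have an analogue of Theorem 3 for axioms that add two objects at once, such as intermediate independence. Finally, Theorems 3 and 4 leave open whether compatibility with dominance is decidable for $\exists\forall$ side conditions.
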